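# A Short Convergence Proof for Buffered Asynchronous Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedBuff (Nguyen et al., 2022) trains a federated model by averaging buffers of stale client updates. Its main theorem bounds the average squared gradient norm for smooth non-convex objectives. As printed, that theorem is false: it omits the variance caused by client sampling, and two clients suffice to refute it. We give a one-page proof of the corrected theorem, with the same assumptions, the full range of learning rates, and explicit constants. For buffers of size at least two, the corrected bound is at most the printed bound plus one sampling term, and we show that this term is necessary. The printed inequality follows exactly, for every buffer size, when the sampling coefficient is at most the drift coefficient. This condition is sharp up to an absolute constant.

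## 1 Introduction

In federated learning, a server trains a model on data held by many clients. FedBuff lets these clients work at their own pace, and moves the server model whenever $K$ updates have arrived. We revisit its convergence guarantee, Theorem 1 of Nguyen et al. (2022). A proof faces two challenges.

**Challenge 1: Displaced gradients.** A client starts from an old model and moves further away during local training. The resulting error is correlated with the client's own gradient noise.

**Challenge 2: Client sampling.** A buffer represents only $K$ of the $m$ clients. This causes an error of first order in the learning rate, even with exact gradients and no staleness. The printed theorem has no such term, so it cannot be proved as it stands.

**Our approach.** We write the server direction as the true gradient, plus two orthogonal noises, plus one displacement error. We measure the displacement in root mean square, where the triangle inequality bounds it by the length of the path travelled. One descent inequality then gives the theorem. The proof needs no drift recursion, auxiliary iterates, or cancellation between sums of client gradients.

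**Contributions.**

- We prove the corrected theorem from first principles (Theorem 1, Appendix A).
- We recover the printed inequality, with its constants, on an explicit range of parameters. We also recover it for full participation, and for identical client objectives with $K\ge2$ (Corollary 1).
- Our bound exceeds the printed one in two places: the sampling term, and a factor of two in the noise term when $K=1$. We show that the printed bound fails in both places (Propositions 1 and 2).

## 2 Background

**Objective.** There are $m\ge2$ clients, and the goal is to minimize

$$f(w)=\frac1m\sum_{i=1}^m F_i(w),\qquad w\in\mathbb R^d,$$

where $f\ge f^*>-\infty$. Any client weights are absorbed into the $F_i$; the original proof also works with this unweighted average.

**FedBuff.** The initial model $w^0$ is fixed. At server step $t$, the buffer holds updates from a set $\mathcal S^t=\{i_1,\dots,i_K\}$ of $K$ clients. Client $i_k$ started from a model that is now $\tau_k$ steps old, and took $Q$ local steps with stochastic gradients $g_{k,q}$:

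$$y_{k,0}=w^{t-\tau_k},\qquad y_{k,q+1}=y_{k,q}-\eta_q\,g_{k,q}\quad(0\le q<Q).$$

The server then sets

$$w^{t+1}=w^t-\frac{\eta_g}{K}\sum_{k=1}^K\sum_{q=0}^{Q-1}\eta_q\,g_{k,q}. \tag{1}$$

The client rates $\eta_q$ and the server rate $\eta_g$ are positive. We suppress the dependence of $i_k,\tau_k,y_{k,q},g_{k,q}$ on $t$. As in the original theorem, the optional differential privacy steps are not used.

## 3 Convergence Analysis

**Notation.** Let $\mathcal H_t$ be the history of the updates applied before step $t$. It determines $w^0,\dots,w^t$. Let $\mathcal G_t$ consist of $\mathcal H_t$ together with the clients $i_k$ and delays $\tau_k$ of step $t$. The *past* of $g_{k,q}$ is $\mathcal G_t$ together with the gradients of step $t$ that precede it in the lexicographic order of $(k,q)$.

**Assumption 1** (Unbiased gradients). Given its past, $g_{k,q}$ has mean $\nabla F_{i_k}(y_{k,q})$.

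**Assumption 2** (Bounded variances). Given its past, $g_{k,q}$ has variance at most $\sigma_\ell^2$. Also, $\frac1m\sum_i\|\nabla F_i(w)-\nabla f(w)\|^2\le\sigma_g^2$ for all $w$.

**Assumption 3** (Bounded gradients). $\|\nabla F_i(w)\|^2\le G$ for all $i$ and $w$.

**Assumption 4** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 5** (Bounded staleness). For some integer $\tau\ge1$, all delays satisfy $0\le\tau_k\le\min(t,\tau)$.

**Assumption 6** (Uniform participation). Given $\mathcal H_t$, the set $\mathcal S^t$ is a uniformly random $K$-subset of the clients.

**Remark.** These are the hypotheses of Nguyen et al. in the form in which their proof uses them. They introduce uniform participation at the start of that proof, and condition in turn on the history, the client and the gradient. Our $\tau$ is their $\tau_{\max,K}$. Their proof assigns staleness one to a fresh update, so $\tau\ge1$ is no restriction, and Assumption 5 covers both ways of counting. We put an expectation on the gradient norms, as their Corollary 1 does.

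Write

$$\alpha=\sum_q\eta_q,\qquad \beta=\sum_q\eta_q^2,\qquad \kappa=\frac{m-K}{K(m-1)},\qquad A_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2 .$$

Define the *sampling coefficient* $P$ and the *drift coefficient* $R$ by

$$P=L\eta_g\alpha\kappa,\qquad R=L^2Q\beta\,(\eta_g^2\tau^2+1).$$

The printed theorem asserts that $A_T\le B_T$ whenever $\eta_g\eta_qQ\le1/L$ for all $q$, where

$$B_T=\frac{2(f(w^0)-f^*)}{\eta_g\alpha T}+\frac L2\,\frac{\eta_g\beta}{\alpha}\,\sigma_\ell^2+3R\,(\sigma_\ell^2+\sigma_g^2+G). \tag{2}$$

Its learning rate condition implies $L\eta_g\alpha\le1$, which is all we need.

**Theorem 1.** *Under Assumptions 1–6, if $L\eta_g\alpha\le1$, then for every $T\ge1$,*

$$A_T\le\frac{2(f(w^0)-f^*)}{\eta_g\alpha T}+\frac LK\,\frac{\eta_g\beta}{\alpha}\,\sigma_\ell^2+P\sigma_g^2+R\Big(\tfrac52\sigma_\ell^2+2\sigma_g^2+\tfrac52G\Big). \tag{3}$$

Appendix A contains the complete proof.

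**Corollary 1.** *Under the same hypotheses,*

$$A_T\le B_T+(P-R)\,\sigma_g^2\quad\text{if }K\ge2,\qquad A_T\le B_T+(P-R)\big(\sigma_g^2+\tfrac12\sigma_\ell^2\big)\quad\text{if }K=1.$$

*In particular, the printed inequality $A_T\le B_T$ holds if $P\le R$, if $K=m$, or if $K\ge2$ and $\sigma_g=0$.*

*Proof.* The right side of (3) minus $B_T$ equals

$$\Big(\frac1K-\frac12\Big)\frac{L\eta_g\beta}{\alpha}\,\sigma_\ell^2+(P-R)\sigma_g^2-\frac R2(\sigma_\ell^2+G).$$

For $K\ge2$ the first term is nonpositive. For $K=1$ it is at most $P\sigma_\ell^2/2$, because $\kappa=1$ and $\beta\le\alpha^2$. ∎

The next two results, proved in Appendix B, show why (2) has to be changed.

**Proposition 1.** *Fix any $m,K,Q,\tau,L$ and learning rates with $L\eta_g\alpha\le1$ and $P>84R$. There is a one-dimensional convex problem satisfying Assumptions 1–6, with exact gradients and no stale updates, for which $\lim_T A_T\ge P\sigma_g^2/4$ and $A_T>B_T$ for all large $T$.*

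**Proposition 2.** *For $K=1$, there is a problem satisfying Assumptions 1–6 and the printed learning rate condition, with $\sigma_g=0$ and history-dependent delays, for which $A_T>B_T$ for all large $T$.*

**Range of the printed bound.** As a guarantee over all problems, $A_T\le B_T$ is true when $P\le R$ and false when $P>84R$. The coefficient $P$ is linear in the client rates, while $R$ is quadratic. So for $K<m$, shrinking the client rates with everything else fixed always leads to the false range.

**Iteration complexity.** Take the original schedule $\eta_q=1/(K\sqrt{TQ})$ and $\eta_g=K$, with $T\ge L^2Q$. Writing $\sigma^2=\sigma_\ell^2+\sigma_g^2+G$, Theorem 1 gives

$$A_T\le\frac{2(f(w^0)-f^*)}{\sqrt{TQ}}+\frac{L\sigma_\ell^2}{K\sqrt{TQ}}+L\kappa\sigma_g^2\sqrt{\frac QT}+\frac{5L^2Q(\tau^2+K^{-2})\,\sigma^2}{2T}.$$

The rate $\mathcal O(1/\sqrt T)$ survives, and the cost of staleness still decays as $\mathcal O(1/T)$. The sampling term, however, does not benefit from more local steps.

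**Where the term was lost.** To show that its terms $T_4+T_5$ have a nonpositive sum, the original proof replaces $-\|\frac1m\sum_i\nabla F_i\|^2$ by $-\frac1m\sum_i\|\nabla F_i\|^2$. The second expression is smaller than the first by exactly the variance across clients.

## 4 Related Work

**Analyses of FedBuff.** Our starting point is the proof of Nguyen et al. (2022), from which we keep the distinction between staleness and local drift. The closest later analysis is by Toghani and Uribe (2022), whose bound already has a first-order heterogeneity term. They dispense with bounded gradients, which we do not. Their proof uses a recursion for the local drift, and their theorem takes a specific constant learning rate and requires $T\ge160L(Q+7)(\tau+1)^3$. Theorem 1 allows varying local rates and places no delay-dependent restriction on the rates or the horizon.

Ortega and Jafarkhani (2024) have already reported an error in the original analysis, in their study of a quantized extension. Their theorem imposes further learning rate conditions, and its stated bound has no first-order sampling term. Koloskova et al. (2022) obtain a finer dependence on the delays for asynchronous SGD without local steps.

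**Partial participation.** The sampling term is known in the synchronous setting. Jhunjhunwala et al. (2022) derive it for FedAvg, with the same factor $\kappa$, and identify it as the dominant error.

**Inexact gradient methods.** The ingredients of our proof are standard. The telescoping descent argument is that of Ghadimi and Lan (2013). The decomposition into gradient, bias and noise follows Ajalloeian and Stich (2020), and Liu (2026) uses a similar split for a synchronous federated method. Treating asynchrony as a perturbation is the viewpoint of Mania et al. (2017). Stich (2019) and Yu et al. (2019) control local drift through bounded second moments. Our contribution is a short arrangement of these ideas that keeps the original learning rates and constants, together with the range in which the printed bound is valid.

## 5 Conclusions

The convergence of FedBuff follows from orthogonality, the triangle inequality and one descent step. The printed bound is false in general, and Theorem 1 corrects it under the same hypotheses. We have not located the exact threshold between $P=R$ and $P=84R$. We also leave open whether the printed constant $L/2$ always holds when $K=1$, $\sigma_g=0$ and the delays are fixed in advance.

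# Appendix

## A Proof of the Convergence Bound

For a random vector $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Orthogonality refers to the inner product $\mathbb E\langle X,Y\rangle$. Set

$$h=\eta_g\alpha,\qquad a=L\alpha,\qquad x=\eta_g\tau,\qquad M=\sqrt{\sigma_\ell^2+G}.$$

Fix $t$, and write $\operatorname{Avg}[z_{k,q}]=\frac1{K\alpha}\sum_{k,q}\eta_qz_{k,q}$, which is a convex combination. Then (1) reads

$$w^{t+1}=w^t-h\,(u+s+n+e),$$

where

$$\begin{aligned}
u&=\nabla f(w^t)&&\text{(true gradient)},\\
s&=\operatorname{Avg}[\nabla F_{i_k}(w^t)]-u&&\text{(sampling noise)},\\
n&=\operatorname{Avg}[g_{k,q}-\nabla F_{i_k}(y_{k,q})]&&\text{(gradient noise)},\\
e&=\operatorname{Avg}[\nabla F_{i_k}(y_{k,q})-\nabla F_{i_k}(w^t)]&&\text{(displacement error)}.
\end{aligned}$$

**Lemma 1.**

1. *The vectors $u,s,n$ are pairwise orthogonal, with $\|s\|_{L^2}^2\le\kappa\sigma_g^2\le\sigma_g^2$ and $\|n\|_{L^2}^2\le\beta\sigma_\ell^2/(K\alpha^2)\le M^2$.*
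2. *$\|e\|_{L^2}\le aM(x+\frac12)$ and $\mathbb E\langle n,e\rangle\le\frac12aM^2$.*

*Proof.* (1) The summands of $n$ are martingale differences. Hence their variances add, which gives the bound on $n$, and $n$ is orthogonal to everything determined by $\mathcal G_t$, including $u$ and $s$. Given $\mathcal H_t$, the vector $u$ is fixed and $s$ has mean zero, so these two are also orthogonal.

If fixed vectors $c_1,\dots,c_m$ sum to zero, then $\sum_{i\ne j}\langle c_i,c_j\rangle=-\sum_i\|c_i\|^2$. A uniform $K$-subset $\mathcal S$ therefore satisfies

$$\mathbb E\Big\|\frac1K\sum_{i\in\mathcal S}c_i\Big\|^2=\frac1{K^2}\Big(\frac Km-\frac{K(K-1)}{m(m-1)}\Big)\sum_i\|c_i\|^2=\frac\kappa m\sum_i\|c_i\|^2. \tag{4}$$

Apply this, given $\mathcal H_t$, to $c_i=\nabla F_i(w^t)-u$.

(2) By Assumptions 1–3, every stochastic gradient has $L^2$ norm at most $M$. Every server step thus has $L^2$ norm at most $hM$. Whatever the delay, $\|y_{k,0}-w^t\|$ is at most the total length of the last $\min(t,\tau)$ server steps. The triangle inequality gives

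$$\|y_{k,0}-w^t\|_{L^2}\le\tau hM=x\alpha M,\qquad
\operatorname{Avg}\big[\|y_{k,q}-y_{k,0}\|_{L^2}\big]\le\frac M\alpha\sum_{0\le r<q<Q}\eta_r\eta_q\le\frac{\alpha M}2 .$$

Let $e'=\operatorname{Avg}[\nabla F_{i_k}(y_{k,0})-\nabla F_{i_k}(w^t)]$. Smoothness gives $\|e'\|_{L^2}\le axM$ and $\|e-e'\|_{L^2}\le aM/2$, which proves the first claim. Since $\mathcal G_t$ determines $e'$, Cauchy–Schwarz gives $\mathbb E\langle n,e\rangle=\mathbb E\langle n,e-e'\rangle\le aM^2/2$. ∎

### A.1 Proof of Theorem 1

Let $\lambda=Lh$. Then $\lambda\le1$ by hypothesis, and $\lambda=a\eta_g\le ax$ because $\tau\ge1$. We use in turn the $L$-smoothness of $f$, the orthogonality of $u,s,n$, and $-2\langle u,e\rangle\le\|u\|^2+\|e\|^2$:

$$\begin{aligned}
\frac2h\,\mathbb E\big[f(w^{t+1})-f(w^t)\big]
&\le-2\,\mathbb E\langle u,\,u+s+n+e\rangle+\lambda\|u+s+n+e\|_{L^2}^2\\
&=-(2-\lambda)\|u\|_{L^2}^2-2(1-\lambda)\,\mathbb E\langle u,e\rangle+\lambda\|s+n+e\|_{L^2}^2\\
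&\le-\|u\|_{L^2}^2+\lambda\|s\|_{L^2}^2+\lambda\|n\|_{L^2}^2+\underbrace{\|e\|_{L^2}^2+2\lambda\,\mathbb E\langle s+n,e\rangle}_{\rho}.
\end{aligned}$$

By Lemma 1, the two noise terms are at most $P\sigma_g^2$ and $L\eta_g\beta\sigma_\ell^2/(K\alpha)$. For the remainder, Lemma 1 and $2\lambda\langle s,e\rangle\le2\lambda^2\|s\|^2+\frac12\|e\|^2$ give

$$\rho\le a^2\Big[\big(\tfrac32(x+\tfrac12)^2+x\big)M^2+2x^2\sigma_g^2\Big]\le a^2(x^2+1)\big(\tfrac52M^2+2\sigma_g^2\big)\le R\big(\tfrac52M^2+2\sigma_g^2\big).$$

The middle step holds because $\frac52(x^2+1)-\frac32(x+\frac12)^2-x=(x-\frac54)^2+\frac9{16}$. The last uses $\alpha^2\le Q\beta$.

Now average over $t=0,\dots,T-1$. The terms $\|u\|_{L^2}^2$ average to $A_T$, and the left side telescopes to at least $-2(f(w^0)-f^*)/(hT)$. Rearranging gives (3). ∎

## B Counterexamples to the Printed Bound

This appendix is not needed for Theorem 1. Let $\phi$ be the Huber function, with $\phi(0)=0$ and $\phi'(w)=\max(-1,\min(w,1))$. Both examples start at the minimizer $w^0=0$, so the first term of $B_T$ vanishes.

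### B.1 Proof of Proposition 1

Let $\lfloor m/2\rfloor$ of the numbers $c_i$ equal $1$, let as many equal $-1$, and let the remaining one be $0$ if $m$ is odd. Their mean square $v$ is at least $2/3$. Take

$$F_i(w)=L\big(\phi(w)+c_iw\big),$$

with exact gradients, zero delays and independent uniform buffers. Then $f=L\phi$, and the assumptions hold with $\sigma_\ell=0$, $\sigma_g^2=L^2v$ and $G=4L^2$. Hence

$$B_T=3RL^2(v+4)\le21R\,\sigma_g^2 .$$

We have $L^2\alpha^2\le R<P\le1$, so $L\alpha<1$. On $[-1,1]$, a local step is the convex combination $y\mapsto(1-L\eta_q)y+L\eta_q(-c_i)$, which stays in $[-1,1]$. Let $\bar c_t$ be the mean of the $c_i$ over $\mathcal S^t$. For $|w^t|\le1$ we obtain

$$w^{t+1}=(1-\gamma)w^t-\gamma\bar c_t,\qquad\gamma=\eta_g\Big(1-\prod_q(1-L\eta_q)\Big).$$

Since $L\alpha/2\le1-e^{-L\alpha}\le1-\prod_q(1-L\eta_q)\le L\alpha$, we have $L\eta_g\alpha/2\le\gamma\le1$. By induction, all iterates stay in $[-1,1]$. Identity (4) now gives

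$$\mathbb E(w^{t+1})^2=(1-\gamma)^2\,\mathbb E(w^t)^2+\gamma^2\kappa v .$$

Therefore

$$\lim_{T\to\infty}A_T=\frac{L^2\gamma\kappa v}{2-\gamma}\ge\frac{P\sigma_g^2}4>21R\,\sigma_g^2\ge B_T.\qquad∎$$

For a concrete case, take $m=2$, $K=Q=L=\eta_g=\tau=1$ and $\eta_0=1/200$. Then $A_T\to1/399>0.0025$, whereas $B_T=0.00075$.

### B.2 Proof of Proposition 2

Take $K=Q=L=\eta_g=\tau=1$ and $\eta_0=h\le1/3$. Every client has the loss $4\phi(w/2)$, whose derivative is $w$ on $[-2,2]$. The gradient at step $t$ is perturbed by an independent uniform sign $\zeta_t$. Thus $\sigma_\ell=1$, $\sigma_g=0$, $G=4$ and $B_T=h/2+30h^2$.

Let $y^0=w^0$. For $t\ge1$, let the client start from whichever $y^t\in\{w^t,w^{t-1}\}$ minimizes $w^ty^t$. Put $D_t=w^t(w^t-y^t)\ge0$.

We first check that the iterates stay in $[-2,2]$. Every step has length at most $3h$, so $|w^t-y^t|\le3h$. Define $z^0=0$ and $z^{t+1}=(1-h)z^t-h\zeta_t$, so that $|z^t|\le1$. While the iterates lie in $[-2,2]$,

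$$w^{t+1}=w^t-h(y^t+\zeta_t),\qquad w^{t+1}-z^{t+1}=(1-h)(w^t-z^t)+h(w^t-y^t).$$

By induction, $|w^t-z^t|\le3h$ and $|w^t|\le2$ for all $t$.

Squaring the update gives $\mathbb E(w^{t+1})^2\ge(1-2h)\,\mathbb E(w^t)^2+2h\,\mathbb ED_t+h^2$. The iterates are bounded, so averaging over $t$ yields

$$\liminf_T A_T\ge\frac h2+\liminf_t\mathbb ED_t. \tag{5}$$

The choice of starting points implies

$$D_{t+1}\ge w^{t+1}(w^{t+1}-w^t)\ge w^t(w^{t+1}-w^t)\ge-hw^t\zeta_t-h(w^t)^2 .$$

One of the two equally likely values of $\zeta_t$ gives $-w^t\zeta_t=|w^t|$. For the other we use $D_{t+1}\ge0$. Hence

$$\mathbb ED_{t+1}\ge\frac h2\big(\mathbb E|w^t|-\mathbb E(w^t)^2\big).$$

Finally, $\mathbb E(z^t)^2\to h/(2-h)$. As a weighted sum of independent signs, $z^t$ satisfies $\mathbb E(z^t)^4\le3(\mathbb E(z^t)^2)^2$. Hölder's inequality then gives $(\mathbb E|z^t|)^2\ge\mathbb E(z^t)^2/3$. Together with $|w^t-z^t|\le3h$, this shows

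$$\liminf_t\mathbb ED_t\ge\frac h2\Big(\sqrt{h/6}-5h-18h^2\Big).$$

For small $h$ the right side exceeds $30h^2$, and (5) gives $A_T>B_T$ for all large $T$. ∎
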